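\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}\,}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The resolution limit of Gaussian deconvolution\\ under fixed and vanishing error variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ independent copies of $Y+\sigma_nZ$, where $Z$ is standard normal and $\sigma_n$ is fixed or tends to zero more slowly than any power of $n$. We prove that every law of $Y$ has a sharp cut-off frequency $\Omega_n$ at each point near which its density is bounded below. Local oscillations slower than $\Omega_n$ are determined by the data almost exactly, and faster ones cannot be detected. This gives the exact length of the shortest honest confidence interval for a H\"older density, one distribution at a time. Under a weak tail condition a single likelihood ratio interval attains that length. The deconvolution kernel estimator works up to the frequency $\sqrt{\log n}/\sigma_n$. We show that this is the true cut-off for all distributions if and only if $\sigma_n\sqrt{\log n}\to0$. For densities on an interval we find $\Omega_n$ on both sides of this threshold, and at the threshold, where it is given by an obstacle problem. For normal tails we find it in closed form.
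\end{abstract}

\section{Introduction}

Suppose that a sample $Y_1,\ldots,Y_n$ from an unknown law $\mu$ can be seen only through the measurements $X_i=Y_i+\sigma_nZ_i$. The errors $Z_i$ are standard normal and independent of each other and of the sample, and $\sigma_n>0$ is known. The aim is inference on the density $f$ of $\mu$ at a point $x$.

The standard tool is the deconvolution kernel estimator of Carroll and Hall (1988) and Stefanski and Carroll (1990),
\begin{equation}\label{ker}
f_{nh}(x)=\frac1{2\pi}\int e^{-itx}\phi_w(ht)\,e^{\sigma_n^2t^2/2}\phi_{emp}(t)\,dt .
\end{equation}
Here $\phi_{emp}$ is the empirical characteristic function, and the Fourier transform $\phi_w$ of the kernel vanishes outside $[-1,1]$. For fixed $\sigma_n$ this estimator attains the minimax rate $(\log n)^{-\alpha/2}$ over a H\"older class of order $\alpha$, see Fan (1991). It does much better than this rate suggests when the noise is small, see Wand (1998), and Fan (1992) and Delaigle (2008) therefore let $\sigma_n\to0$.

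Van Es and Gugushvili (2008) found two limit laws for \eqref{ker} in that model. If $\sigma_n/h$ has a finite limit, the limit variance is proportional to $f(x)$. If $\sigma_n^2/h\to\infty$, it depends on neither $f$ nor $x$, as in the theorem of van Es and Uh (2005) for fixed variance. In the second case the standard deviation contains the factor $n^{-1/2}\exp(\sigma_n^2/(2h^2))$. The usable frequencies thus end at $1/h\approx\omega_n$, and at that bandwidth the condition $\sigma_n^2/h\to\infty$ reads $\ell_n\to\infty$, where
\[
\omega_n=\frac{\sqrt{\log n}}{\sigma_n},\qquad \ell_n=\sigma_n\sqrt{\log n}.
\]
Two questions arise. Is the independence of $f$ a property of the problem, or only of the estimator? And does the condition $\ell_n\to\infty$, which enters through a remainder estimate, mark a real change in the problem?

We answer both by determining what the data can reveal about an individual $\mu$ near $x$. Locally the experiment always acts as an ideal low-pass filter with a cut-off $\Omega_n=\Omega_n(\mu,x)$. Nothing is assumed about $\mu$ away from $x$. If $\ell_n\to0$, then $\Omega_n\sim\omega_n$ for every $\mu$. Otherwise $\Omega_n$ depends on distant parts of $\mu$, and if $\ell_n\to\infty$ it can be of larger order than $\omega_n$. So the variance of \eqref{ker} forgets $\mu$ in the very regime where the information depends on $\mu$ most strongly. The gain requires no prior knowledge of the support or the tails, because it comes from the positivity of the competing distributions.

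The closest statistical results known to us concern the worst case over a class. Butucea and Tsybakov (2008) obtained exact minimax constants for supersmooth densities. Meister (2007) and Wu and Yang (2020) showed that under a compact support assumption the scale $(\log n)^{-1/2}$ improves to $\log\log n/\log n$. Durot and Mukherjee (2024) studied vanishing noise in Wasserstein distance over a moment class. In our range of $\sigma_n$ their rate is $1/\omega_n$, and no transition is visible. Wager (2015) analysed local perturbations of a normal density. We use the benchmark of Cai, Low and Xia (2013), the best length at one parameter of an interval that is valid for all. It rests on the Hellinger modulus of Donoho and Liu (1991). Our interval is the range of a functional over a confidence set, as in Ignatiadis and Wager (2022).

The main step of the proof is a statistical counterpart of the bound on Weyl discs in the moment problem, see Akhiezer (1965). For orthogonal polynomials, Eichinger, Luki\'c and Simanek (2021) used Weyl theory to obtain universality from a purely local condition. Their proof relies on canonical systems, for which we have no analogue here. We use the equation of Stein (1972) and the maximum principle instead.

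Section 2 states the results and Section 3 compares them with the kernel method in some examples. The proofs are collected in Section 4.

\section{Results}

\subsection{The cut-off frequency}

Let $\varphi$ be the ${\cal N}(0,\sigma_n^2)$ density. For probability measures $\nu,\nu'$ put $g_\nu=\nu*\varphi$ and $H(\nu,\nu')=\|\sqrt{g_\nu}-\sqrt{g_{\nu'}}\|_2$. If $nH^2(\nu_n,\mu)\to0$, the total variation distance between the two laws of $(X_1,\ldots,X_n)$ tends to zero.

\medskip
{\bf Assumption A.}

(i) The point $x$ is interior to a compact interval $J$, and $\mu(dy)\ge c_0\,dy$ on $J$ for some $c_0>0$.

(ii) The sequence $\sigma_n$ is bounded and $\log\sigma_n=o(\log n)$.
\medskip

A sequence is called {\em moderate} if it is $O(\omega_n^C)$ for some $C$, and {\em negligible} if it is $O(\omega_n^{-C})$ for every $C$. Thus $\log n$ and $1/\sigma_n$ are moderate, and negative powers of $n$ are negligible. Put $m_n=\{\min(\omega_n,\log n)\log\omega_n\}^{1/2}$.

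\begin{theorem}\label{t1}
Under Assumption A there is a sequence $\Omega_n=\Omega_n(\mu,x)$ with
\[
(1-o(1))\,\omega_n\le\Omega_n\le C\max(1,\ell_n)\,\omega_n
\]
such that the following hold for each $\eps>0$, with the window $W_n(y)=\exp\{-\Omega_n^2(y-x)^2/(2m_n)\}$.

{\rm(i)} If $\nu_n$ are probability measures and $nH^2(\nu_n,\mu)$ is moderate, then
\[
\sup_{|t|\le(1-\eps)\Omega_n}\Big|\int e^{ity}W_n(y)\,d(\nu_n-\mu)(y)\Big|\quad\text{is negligible.}
\]

{\rm(ii)} Let $u_n(y)=\int e^{ity}d\Gamma_n(t)$ be real, where the complex measures $\Gamma_n$ are carried by $\{|t|\ge(1+\eps)\Omega_n\}$ and tend to zero in total variation. For large $n$ there are probability measures
\[
\nu_n(dy)=(1-\delta_n)\mu(dy)+u_n(y)W_n(y)1_J(y)\,dy+\kappa_n(dy)
\]
for which $nH^2(\nu_n,\mu)$, $\delta_n$ and the total variation of $\kappa_n$ are negligible. On $J$ the signed measure $\kappa_n$ has a density whose $C^k(J)$ norm is negligible for each $k$.

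Any two sequences with these properties are asymptotically equivalent.
\end{theorem}

Thus there is no intermediate band of frequencies that are observed with appreciable noise. The proof gives a formula for $\Omega_n$, see \eqref{Om}. Its bounds depend on $\mu$ only through $J$ and $c_0$.

\subsection{Inference on the density}

Let $\alpha>0$ and $l=\lceil\alpha\rceil-1$. Write
\[
[u]_A=\sup_{s,t\in A,\ s\ne t}\frac{|u^{(l)}(s)-u^{(l)}(t)|}{|s-t|^{\alpha-l}},\qquad [u]=[u]_\R .
\]
Let ${\cal C}_{\alpha,L}$ consist of the probability measures $\nu$ that have on $J$ a density $f_\nu$ with $[f_\nu]_J\le L$. They are arbitrary outside $J$.

Let $\Lambda_n(\nu)=\sum_i\log g_\nu(X_i)$ and $R_n=\lceil\omega_n+\max_i|X_i|\rceil$. Define
\[
I_n=\Big\{f_\nu(x):\ \nu\in{\cal C}_{\alpha,L},\ \ \Lambda_n(\nu)\ge\sup_{\nu'}\Lambda_n(\nu')-R_n^7\Big\},
\]
where the supremum is over all probability measures. By concavity of $\Lambda_n$ this is an interval.

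\medskip
{\bf Assumption B.}

(i) $\mu\in{\cal C}_{\alpha,L}$, with density $f$ on $J$.

(ii) $\E\exp(|Y_1|^\beta)<\infty$ for some $\beta>0$.

(iii) $[f]_J<L$, and $f$ has $l+1$ continuous derivatives near $x$.
\medskip

Call a real function of polynomial growth {\em high-pass} if its distributional Fourier transform vanishes on $(-1,1)$. Put
\[
K_\alpha=\sup\{u(0):u\text{ high-pass},\ [u]\le1\}.
\]
Under B (iii) let $p(t)=f^{(\alpha)}(x)t^\alpha/\alpha!$ if $\alpha$ is an integer, and $p=0$ otherwise. Let $d_-<0<d_+$ be the infimum and supremum of $u(0)$ over high-pass $u$ with $[u+p]\le L$. If $p=0$, then $d_\pm=\pm K_\alpha L$. For integer $\alpha$ these extremal problems are those of Bohr and Favard, see H\"ormander (1954). In particular $K_1=\pi/2$ and $K_2=\pi^2/8$.

\begin{theorem}\label{t2}
Let Assumptions A and B (i) hold.

{\rm(i)} We have $\inf_{\nu\in{\cal C}_{\alpha,L}}P_\nu(f_\nu(x)\in I_n)\to1$. Under B (ii), the length of $I_n$ at $\mu$ is at most $(2K_\alpha L+o_P(1))\Omega_n^{-\alpha}$.

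{\rm(ii)} Under B (iii), for every $d\in(d_-,d_+)$ there are $\nu_n\in{\cal C}_{\alpha,L}$ with $nH^2(\nu_n,\mu)\to0$ and $\Omega_n^\alpha(f_{\nu_n}(x)-f(x))\to d$. Consequently, if intervals $I_n'$ have coverage at least $1-\gamma-o(1)$ uniformly over ${\cal C}_{\alpha,L}$, then for each small $\eps>0$
\[
\liminf_{n\to\infty}P_\mu\big(\Omega_n^\alpha(I_n'-f(x))\supset[d_-+\eps,d_+-\eps]\big)\ge1-2\gamma .
\]

{\rm(iii)} Under B (ii) and B (iii), the endpoints of $\Omega_n^\alpha(I_n-f(x))$ converge in $P_\mu$-probability to $d_-$ and $d_+$.
\end{theorem}

The shortest honest interval at $\mu$ therefore has length $(d_+-d_-+o(1))\Omega_n^{-\alpha}$, and $I_n$ attains it at all such $\mu$ at once. There is a matching statement for estimation. The midpoint of $I_n$ is in error by at most half this length, with probability tending to one, at every sequence in ${\cal C}_{\alpha,L}$ with $nH^2(\nu_n,\mu)\to0$. By (ii), no estimator achieves a smaller constant at all such sequences.

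\subsection{The cases $\ell_n\to0$, $\ell_n\to b$ and $\ell_n\to\infty$}

For $b>0$ and real $s,v$ put $d(s)=\max(|s|-1,0)$ and
\[
Q_b(s+iv)=\frac12+\frac{v^2+\min(d(s),b)^2}{2b^2}.
\]
Let $V_b$ be the largest subharmonic function on $\mathbb C$ such that
\begin{equation}\label{obst}
V_b\le Q_b\ \text{ on }\mathbb C,\qquad V_b\le0\ \text{ on }(-1,1).
\end{equation}

\begin{theorem}\label{t3}
Let Assumption A hold. In {\rm(ii)} and {\rm(iii)} suppose also that $\mu$ is carried by $(-1,1)$ and has a positive continuous density there.

{\rm(i)} If $\ell_n\to0$, then $\Omega_n/\omega_n\to1$.

{\rm(ii)} If $\ell_n\to b\in(0,\infty)$, then
\[
\frac{\Omega_n}{\omega_n}\to b\,\lim_{v\downarrow0}\frac{V_b(x+iv)}{v}\in(1,\infty).
\]

{\rm(iii)} If $\ell_n\to\infty$, then
\[
\Omega_n\sim\frac{\log n}{\sqrt{1-x^2}\,\log(\sigma_n^2\log n)},\qquad\text{so that}\quad\frac{\Omega_n}{\omega_n}\to\infty .
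\]
\end{theorem}

Passing to subsequences and using the upper bound in Theorem \ref{t1}, we obtain two equivalences. The relation $\Omega_n\sim\omega_n$ holds for all $\mu$ if and only if $\ell_n\to0$. The relation $\Omega_n=O(\omega_n)$ holds for all $\mu$ if and only if $\ell_n$ is bounded.

The last result concerns densities with full support.

\begin{theorem}\label{t4}
Let Assumption A hold and let $\mu$ have a positive continuous density $f$ on $\R$.

{\rm(i)} If $f(y)\ge c\exp\{-(y-x)^2/(2\tau^2)\}$ for some $c,\tau>0$, then $\Omega_n^2/\omega_n^2\le1+\sigma_n^2/\tau^2+o(1)$.

{\rm(ii)} If $\sigma_n=\sigma$ is fixed and $\log f(y)\sim-y^2/(2\tau^2)$ as $|y|\to\infty$, then
\[
\frac{\Omega_n^2}{\omega_n^2}\to{\cal E}:=\frac{2\cosh\eta\,\tanh(\eta/2)}{\eta}>1,\qquad\text{where }\eta>0,\ \cosh\eta=1+\frac{\sigma^2}{\tau^2}.
\]
\end{theorem}

By (i), $\Omega_n\sim\omega_n$ for densities with tails heavier than every normal density. The same holds for normal tails when $\sigma_n\to0$.

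\section{Examples}

The mean of \eqref{ker} does not react to frequencies above $1/h$. Take a density that is constant on $J$ and has Cauchy tails, and add $\pm Lh^\alpha u((y-x)/h)$, where $u$ is a high-pass Schwartz function as in the proof of Theorem \ref{t2} (ii). This shows that the maximal bias over ${\cal C}_{\alpha,L}$ is at least $(K_\alpha-o(1))Lh^\alpha$. The usual honest interval adds the maximal bias on each side of $f_{nh}(x)$. With $1/h\le(1+o(1))\omega_n$, its length is at least $(2K_\alpha L-o(1))\omega_n^{-\alpha}$. We compare this with $I_n$.

First let $\mu$ be uniform on $[-1,1]$ and let $\sigma$ be fixed. The kernel interval has length of order at least $(\log n)^{-\alpha/2}$. The interval $I_n$ does not use the support and remains valid for heavy-tailed laws, but its length is
\[
(d_+-d_-+o_P(1))\Big(\frac{\sqrt{1-x^2}\,\log\log n}{\log n}\Big)^\alpha .
\]

Next consider the densities simulated by van Es and Gugushvili (2008), with $\sigma$ fixed. Theorem \ref{t4} (ii) says that $\Omega_n\sim\omega_{n^{\cal E}}$. So the kernel interval needs at least $n^{{\cal E}-o(1)}$ observations to be as short as $I_n$ is with $n$. The formula gives the following values.
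\begin{center}
\begin{tabular}{lcc}
law of $Y$ & $\sigma^2$ & ${\cal E}$\\ \hline
${\cal N}(0,1)$ & $0.01$ & $1.008$\\
${\cal N}(0,1)$ & $1$ & $1.75$\\
${\cal N}(0,1)$ & $4$ & $3.56$\\
$\frac12{\cal N}(-1,0.375)+\frac12{\cal N}(1,0.375)$ & $4$ & $6.80$
\end{tabular}
\end{center}
Those authors used the last two cases to illustrate that the variance of \eqref{ker} does not depend on $f$. The information available in the two cases is nevertheless very different.

These are first-order statements on a logarithmic scale, and we make no claim about moderate samples. In particular, the threshold $R_n^7$ was chosen for a short proof. Non-normal errors and polynomially small $\sigma_n$ are not covered.

\section{Proofs}

We write $N=\log n$ and $g=g_\mu$, drop the index $n$ where possible, and take $n$ large. Positive constants $c,C$ may change from line to line. For a bounded Borel function $a:\R\to\mathbb C$ put
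\[
\psi_a(z)=\int a(t)\varphi(t-z)\,dt,\qquad \|a\|=n^{-1/2}\|a\|_{L^2(g)}+n^{-1}\|a\|_\infty .
\]
The function $\psi_a$ is entire, and $\int\psi_a\,d\nu=\int ag_\nu$. The inversion formula in part (c) below is that of Stefanski (1989).

\begin{lemma}\label{l1}
{\rm(a)} Let $\nu$ be a probability measure and $H=H(\nu,\mu)$. Then $|\int\psi_a\,d(\nu-\mu)|\le(1+nH^2)\|a\|$. Conversely, if $\int\psi_a\,d(\nu-\mu)\le\Delta\|a\|$ for all real $a$, then $nH^2\le\Delta^2+2\Delta$.

{\rm(b)} For each interval $I$ with $\mu(I)>0$,
\[
|\psi_a(s+iv)|\le\|a\|\,e^{v^2/(2\sigma^2)}\min\Big\{n,\ \sqrt{n/\mu(I)}\,\sup_{y\in I}e^{(s-y)^2/(2\sigma^2)}\Big\}.
\]

{\rm(c)} Let $\psi$ be entire and real on $\R$. Suppose that $|\psi(s+iv)|\le M(s)e^{(1-\eps)v^2/(2\sigma^2)}$ with $\eps>0$ and $M$ bounded. Then $\psi=\psi_a$ for a real $a$ with $|a(t)|\le\eps^{-1/2}\inf_sM(s)e^{(s-t)^2/(2\sigma^2)}$.
\end{lemma}

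\begin{proof}
(a) With $u=\sqrt{g_\nu}-\sqrt g$ we have $g_\nu-g=2u\sqrt g+u^2$. Hence the integral is at most $2H\|a\|_{L^2(g)}+H^2\|a\|_\infty$, which gives the first claim. For the converse take $a=u/(\sqrt{g_\nu}+\sqrt g)$. Then $|a|\le1$, $\|a\|_{L^2(g)}\le H$ and $\int a(g_\nu-g)=H^2$. So $nH^2\le\Delta\sqrt nH+\Delta\le(nH^2+\Delta^2)/2+\Delta$.

(b) We have $|\psi_a(s+iv)|\le e^{v^2/(2\sigma^2)}\int|a(t)|\varphi(t-s)dt$. The first bound is immediate. The second follows from the Cauchy--Schwarz inequality, since Jensen's inequality gives
\[
\int\frac{\varphi(t-s)^2}{g(t)}dt\le\frac1{\mu(I)^2}\int_I\int\frac{\varphi(t-s)^2}{\varphi(t-y)}dt\,d\mu(y)=\frac1{\mu(I)^2}\int_Ie^{(s-y)^2/\sigma^2}d\mu(y).
\]

(c) Put $a(t)=\E\psi(t+i\sigma Z_1)$. By the mean value property, $\psi_a(y)=\E\psi(y+\sigma(Z_2+iZ_1))=\psi(y)$. Moving the line of integration gives
\[
a(t)=\frac1{\sigma\sqrt{2\pi}}\int\psi(s+iv)\,e^{(s+iv-t)^2/(2\sigma^2)}dv
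\]
for every $s$, and the bound follows.
\end{proof}

Let $\Psi$ be the set of functions $\psi_a$ such that $a$ is real, $\|a\|\le1$, $\psi_a\ge0$ on $\R$ and $\int\psi_a\,d\mu\le1$. Define
\[
B(z)=\sup_{\psi\in\Psi}|\psi(z)|.
\]
The set $\Psi$ contains the constant $1$, and by Lemma \ref{l1} (b) it is locally bounded. So $\log B$ is nonnegative, continuous and subharmonic. Also $B(\bar z)=B(z)$.

Fix $r_0\le1/16$ with $[x-16r_0,x+16r_0]\subset J$, and take any $r=r_n$ with $c\min(1,\ell)\le r\le r_0\min(1,\ell)$. We shall prove Theorem \ref{t1} for
\begin{equation}\label{Om}
\Omega=\frac2{\pi r}\int_0^\pi\log B(x+re^{i\vartheta})\sin\vartheta\,d\vartheta .
\end{equation}
Note that $1/r$ is moderate and that $\omega r\asymp\min(\omega,N)$. By Assumption A (ii),
\begin{equation}\label{scales}
m/\log\omega\to\infty,\qquad m/(\omega r)\to0 .
\end{equation}
In particular $e^{-cm}$ is negligible. Until the end of the proof of Theorem \ref{t2} we take $x=0$.

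\begin{lemma}\label{l2}
For $|z|\le r$ we have $\frac18e^{\omega|\im z|}\le B(z)\le\omega^Ce^{0.4N|\im z|/r}$. In particular $B(z)\le\sqrt n$ there, and $\Omega$ satisfies the bounds of Theorem \ref{t1}.
\end{lemma}

\begin{proof}
The function $(1\pm\cos\omega z)/4$ is $\psi_a$ for $a(t)=(1\pm\sqrt n\cos\omega t)/4$, so it belongs to $\Psi$. The same holds with the sine. This gives the lower bound.

Let $\psi\in\Psi$. Apply Lemma \ref{l1} (b) with $I$ centred at $s$ and of radius $r_0\min(1,\sigma)$. As $12r\le3\ell/4$, we get $|\psi|\le C\sigma^{-1/2}n^{1/2+9/32}\le n$ on $|z|\le12r$. By Cauchy's estimates, the Taylor polynomial $P$ of $\psi$ of degree $\lceil N\rceil$ satisfies $|\psi-P|\le1$ on $[-4r,4r]$. Since $\psi\ge0$, it follows that $\int_{-4r}^{4r}|P|\le1/c_0+8r$.

On an interval $I$, the reproducing kernel of the polynomials of degree at most $k$ in $L^2(I)$ is bounded by $(k+1)^2/|I|$, as its Legendre expansion shows. Therefore $\psi\le CN^2/r\le\omega^C$ on $[-4r,4r]$. In the upper half-disc of radius $4r$, the harmonic measure of the arc at a point with $|z|\le r$ is
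\[
\frac2\pi\arctan\frac{8r\im z}{16r^2-|z|^2}\le\frac{0.4\im z}{r}.
\]
The maximum principle for $\log|\psi|$ gives the upper bound. Inserting both bounds in \eqref{Om} yields $\omega-C/r\le\Omega\le CN/r$.
\end{proof}

The next lemma is the key step. It shows that the function $B$, which by definition bounds the test functions, also controls every measure close to $\mu$.

\begin{lemma}\label{l3}
Let $nH^2(\nu,\mu)$ be moderate and put $S(z)=\int(y-z)^{-1}d(\nu-\mu)(y)$. Then $|S(z)|B(z)\le\omega^C/\im z$ for $|z|\le r$, $\im z>0$.
\end{lemma}

\begin{proof}
Fix such a $z$, with real part $\xi$, and fix $\psi=\psi_a\in\Psi$. Put $a_0=a-\psi(z)$. Then $\int a_0(s)\varphi(s-z)ds=0$, and $\|a_0\|\le3$ by Lemma \ref{l2}. Define
\[
a_1(t)=\frac1{\sigma^2}\int_t^\infty a_0(s)\frac{\varphi(s-z)}{\varphi(t-z)}ds=-\frac1{\sigma^2}\int_{-\infty}^ta_0(s)\frac{\varphi(s-z)}{\varphi(t-z)}ds .
\]
This function solves Stein's equation $(t-z)a_1-\sigma^2a_1'=a_0$. We claim that $\|a_1\|\le C\sigma^{-3/2}$.

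For $\xi\le t\le s$, the modulus of the ratio in the integral is
\[
k(t,s)=\frac{\varphi(s-\xi)}{\varphi(t-\xi)}\le e^{-(s-t)^2/(2\sigma^2)} .
\]
Write $g=g_-+g_+$ for the contributions of $\mu$ on $(-\infty,\xi)$ and on $[\xi,\infty)$, and put $M_\pm(t)=g_\pm(t)/\varphi(t-\xi)$. Then $M_+$ increases and $M_-$ decreases. By Assumption A we have $c\le g_\pm(\xi)\le1/\sigma$, so $M_-(\xi)\le C\sigma^{-1}M_+(\xi)$. Hence
\[
M_-(t)+M_+(t)\le M_-(\xi)+M_+(s)\le C\sigma^{-1}M_+(s),
\]
which gives $g(t)k(t,s)\le C\sigma^{-1}g(s)$. For $s\le t\le\xi$ we argue symmetrically, with the second formula for $a_1$. Thus for all $t$
\begin{align*}
|a_1(t)|&\le\sigma^{-2}\int e^{-(s-t)^2/(2\sigma^2)}|a_0(s)|\,ds,\\
\sqrt{g(t)}\,|a_1(t)|&\le C\sigma^{-5/2}\int e^{-(s-t)^2/(4\sigma^2)}\sqrt{g(s)}\,|a_0(s)|\,ds .
\end{align*}
Young's inequality proves the claim.

Gaussian integration by parts in Stein's equation gives $(y-z)\psi_{a_1}(y)=\psi(y)-\psi(z)$ for real $y$. Consequently
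\[
\psi(z)S(z)=\int\frac{\psi(y)}{y-z}\,d(\nu-\mu)(y)-\int\psi_{a_1}\,d(\nu-\mu).
\]
The last integral is moderate by Lemma \ref{l1} (a). Because $\psi\ge0$ and $\nu\ge0$, the first integral is at most $\int\psi\,d(\nu+\mu)/\im z\le(3+nH^2)/\im z$ in modulus. Now take the supremum over $\psi$.
\end{proof}

\begin{lemma}\label{l4}
Statement {\rm(i)} of Theorem \ref{t1} holds. Moreover, for each $\eps>0$,
\begin{equation}\label{high}
\sup_{\psi\in\Psi}\ \sup_{|t|\ge(1+\eps)\Omega}\Big|\int_Je^{ity}W(y)\psi(y)\,dy\Big|\quad\text{is negligible.}
\end{equation}
\end{lemma}

\begin{proof}
Let $U$ be the bounded harmonic function in the upper half-disc of radius $r$ with boundary values $\log B$ on the arc and $0$ on the diameter. Explicitly,
\[
U(z)=\frac2\pi\int_0^\pi\frac{(r^2-|z|^2)\,r\sin\vartheta\,\im z}{|re^{i\vartheta}-z|^2\,|re^{-i\vartheta}-z|^2}\,\log B(re^{i\vartheta})\,d\vartheta .
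\]
Since $\log B\ge0$, comparison with \eqref{Om} shows that
\begin{equation}\label{lin}
U(z)=\big(1+O(|z|/r)\big)\,\Omega\im z\qquad(|z|\le r/2),
\end{equation}
with an absolute constant. We claim that throughout the half-disc
\begin{equation}\label{two}
|\psi(z)|\le\omega^Ce^{U(z)}\quad(\psi\in\Psi),\qquad |S(z)|\le\frac{\omega^C}{\im z}\,e^{-U(z)} .
\end{equation}
The first bound follows from the maximum principle, as $B\le\omega^C$ on the diameter. For the second, Lemma \ref{l2} gives $U(z)\le C\log\omega+0.4N\im z/r$. Together with $|S(z)|\le2/\im z$, this proves it for $\im z\le r/N$. In the rest of the half-disc, $\log|S|+U$ is subharmonic. It is at most $C\log\omega$ on the line $\im z=r/N$ by what was just shown, and on the arc by Lemma \ref{l3}. The maximum principle proves \eqref{two}.

We now prove both statements with $2\eps$ in place of $\eps$, where $\eps<1/2$. Put $F(z)=e^{itz}W(z)$ and write $z=(s+iv)/\Omega$, so that
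\[
|F(z)|=\exp\Big(-\frac{tv}\Omega+\frac{v^2-s^2}{2m}\Big).
\]
On the rectangle $|s|\le2m$, $0\le v\le\eps m$ we have $|z|=o(r)$ by \eqref{scales}. There $(1-\eps)v\le U\le(1+\eps)v$ by \eqref{lin}.

Let $|t|\le(1-2\eps)\Omega$. Cauchy's formula in the strip $|v|<\eps m$ gives
\[
\Big|\int F\,d(\nu-\mu)\Big|\le\frac1{2\pi}\int_{|v|=\eps m}|F(z)S(z)|\,|dz| .
\]
Note that $|S(\bar z)|=|S(z)|$. For $|s|\le2m$, \eqref{two} bounds the integrand by $\omega^C\exp(-\eps^2m/2-s^2/(2m))$. For $|s|>2m$, the inequality $|S|\le2/|\im z|$ bounds it by $\omega^C\exp(-m/2-s^2/(4m))$. The integral is therefore negligible.

Let $t\ge(1+2\eps)\Omega$. Negative $t$ are covered by conjugation. The part of the integral in \eqref{high} with $|y|>2m/\Omega$ is at most $e^{-2m}/c_0$. Replace the remaining segment by the other three sides of the rectangle. On the rectangle, \eqref{two} gives $|F\psi|\le\omega^C\exp(-\eps v/2-s^2/(2m))$, and this is negligible on all three sides.
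\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
It remains to prove (ii) and uniqueness. Put $e_n=\int_Ju_nW$, and let $\zeta(dy)=u_nW1_J\,dy-e_n\mu(dy)$, a signed measure of total mass zero. Put
\[
\delta=n^{-1}+2\sup_{\psi\in\Psi}\Big|\int_J\psi\,u_nW\Big| .
\]
By \eqref{high}, $\delta$ is negligible. Moreover $|e_n|\le\delta$, and $|\int\psi\,d\zeta|\le\delta$ for all $\psi\in\Psi$.

For real $a$ with $\|a\|\le1$ and probability measures $\lambda$, consider
\[
\Phi(a,\lambda)=\int\psi_a\,d\zeta+\delta\int\psi_a\,d(\lambda-\mu).
\]
Given $a$, let $q=\inf_\R\psi_a$ and $T=\int(\psi_a-q)\,d\mu\ge0$. Then $|q|\le T+\sqrt n$, so $\|a-q\|\le3+T$ and $(\psi_a-q)/(3+T)\in\Psi$. Hence
\[
\inf_\lambda\Phi(a,\lambda)=\int(\psi_a-q)\,d\zeta-\delta T\le3\delta .
\]
The ball $\|a\|\le1$ is convex and weak* compact in $L^\infty$. The function $\Phi$ is affine in each argument and weak* continuous in $a$. Under these conditions the minimax theorem (K.~Fan, 1953) allows us to interchange the infimum and the supremum. So there is one $\lambda$ with $\Phi(a,\lambda)\le4\delta$ for all $a$ in the ball.

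We next smooth $\lambda$ on $J$. Let $k=\lceil\omega^3\rceil$. Let $P$ be the polynomial of degree at most $k$ for which $P1_J\,dy$ and $\lambda|_J$ have the same moments of orders $0,\ldots,k$. The reproducing kernel bound gives $|P|\le(k+1)^2/|J|$ on $J$. By Markov's inequality for polynomials, each $C^j(J)$ norm of $P$ is moderate.

Take $R$ with $J\subset[-R,R]$. If $\|a\|\le1$, then $|\psi_a|\le ne^{2R^2/\sigma^2}$ on $|z|\le2R$. Subtracting the Taylor polynomial of degree $k$, we find
\[
\Big|\int_J\psi_aP\,dy-\int_J\psi_a\,d\lambda\Big|\le\big(1+(k+1)^2\big)\,2^{-k}ne^{2R^2/\sigma^2}\le1,
\]
because $N+\sigma^{-2}=O(\omega^2)$. Now set $\kappa_n=\delta(\lambda|_{J^c}+P1_J\,dy)$ and $\delta_n=\delta+e_n$. The resulting $\nu_n$ has mass one. It is nonnegative, since $\mu\ge c_0\,dy$ on $J$ and $u_n\to0$ uniformly. It satisfies $\int\psi_a\,d(\nu_n-\mu)\le5\delta\|a\|$ for all real $a$. By Lemma \ref{l1} (a), $nH^2(\nu_n,\mu)$ is negligible. This proves (ii).

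Finally, let $\Omega$ and $\Omega'$ both have the stated properties, with windows $W$ and $W'$. Suppose that $\Omega'\ge(1+2\eps)\Omega$ along a subsequence. Apply (ii) for $\Omega$ to $u_n(y)=\omega^{-1}\cos ty$ with $t=(1+\eps)\Omega$. Then (i) for $\Omega'$ shows that $\omega^{-1}\int_JWW'\cos^2(ty)\,dy$ is negligible along the subsequence. But this quantity is at least $c/(\omega\Omega')$, a contradiction.
\end{proof}

By uniqueness, the choice of $r$ in \eqref{Om} does not affect the asymptotics of $\Omega$.

For Theorem \ref{t2} we need a crude likelihood inequality. The argument is a standard one, see Ghosal and van der Vaart (2001) and Zhang (2009).

\begin{lemma}\label{l5}
With $P_{\nu_0}$-probability tending to one, uniformly in $\nu_0$,
\[
\Lambda_n(\nu)-\Lambda_n(\nu_0)\le R_n^7-nH^2(\nu,\nu_0)\quad\text{for all }\nu .
\]
\end{lemma}

\begin{proof}
Fix an integer $R\ge\omega$, so that $1/\sigma\le R$ and $N\le CR^2$. Cover $[-R,R]$ by $O(R^2)$ intervals of radius $\sigma$. Each $g_\nu$ is entire and bounded by $e^2/\sigma$ on $|\im z|\le2\sigma$. On each interval, truncate its Taylor series after $O(R^2)$ terms and round the coefficients to $O(R^2)$ digits. This partitions the probability measures into at most $\exp(CR^6)$ classes. Each class has a function $\bar g$, zero outside $[-R,R]$, such that $g_\nu\le\bar g\le g_\nu+1/(2Rn^2)$ on $[-R,R]$ for all its members.

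Let $\bar H$ be the supremum of $H(\nu,\nu_0)$ over the class. Then $\int\sqrt{\bar gg_{\nu_0}}\le1-\bar H^2/2+1/n$, and Markov's inequality gives
\[
P_{\nu_0}\Big(\sum_i\log\frac{\bar g(X_i)}{g_{\nu_0}(X_i)}>R^7-n\bar H^2\Big)\le e^{1-R^7/2}.
\]
The sum of these bounds over all classes and all $R\ge\omega$ tends to zero. Outside the union of these events, take $R=R_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\cal W$ be the set of functions $w$ with $\phi_w\in C_c^\infty(-1,1)$. If $u$ is high-pass and $w\in\cal W$ has $\phi_w=1$ near zero, then $u=u-u*w$. Taylor's formula then gives $\|u\|_\infty\le C[u]$. So $K_\alpha$ and $d_\pm$ are finite.

(i) Coverage follows from Lemma \ref{l5}. Under B (ii) we have $R_n\le\omega^C$ with probability tending to one. By Lemma \ref{l5}, with probability tending to one every $\nu$ in the definition of $I_n$ then satisfies $nH^2(\nu,\mu)\le2\omega^{7C}$. It is thus enough to study deterministic sequences $\nu_n\in{\cal C}_{\alpha,L}$ with this property.

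Put $u_n(t)=\Omega^\alpha(f_{\nu_n}-f)(t/\Omega)$ on $\Omega J$. Then $[u_n]_{\Omega J}\le2L$. Integrating Theorem \ref{t1} (i) over the frequencies, and using the rapid decay of $w$ outside $\Omega J$, we obtain
\begin{equation}\label{orth}
\int_{\Omega J}w(t)e^{-t^2/(2m)}u_n(t)\,dt\to0\qquad(w\in{\cal W}).
\end{equation}
The Taylor polynomial $P_n$ of $u_n$ at zero of degree $l$ satisfies $|u_n-P_n|\le2L|t|^\alpha$. Choose $w_0,\ldots,w_l\in\cal W$ with $\int w_j(t)t^kdt=1_{\{j=k\}}$ for $k\le l$. By \eqref{orth}, the coefficient vector of $P_n$, multiplied by a matrix that tends to the identity, is bounded. So the coefficients are bounded, and $|u_n(t)|\le C(1+|t|^\alpha)$.

By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence that converges locally in $C^l$. Its limit $u$ is high-pass, by \eqref{orth} and dominated convergence. If $u$ and $u'$ arise from two sequences $\nu_n$ and $\nu_n'$ along the same subsequence, then $[u-u']\le2L$, because $[f_{\nu_n}-f_{\nu_n'}]_J\le2L$. Thus $|u(0)-u'(0)|\le2K_\alpha L$, which proves (i).

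(ii) Assumption B (iii) implies that $[p]<L$ and that
\begin{equation}\label{flat}
[f-p]_{[-\rho,\rho]}\to0\quad\text{as }\rho\downarrow0 .
\end{equation}
Take a high-pass $u$ with $[u+p]\le L$. We modify it in three steps, each of which changes $u(0)$ arbitrarily little.

First replace $u(t)$ by $(1-\eps)(1+2\eps)^{-\alpha}u((1+2\eps)t)$. Since $p$ is homogeneous of degree $\alpha$, we now have $[u+p]<L$, and the spectrum avoids $(-1-2\eps,1+2\eps)$. Next convolve with a narrow smooth probability density of compact support. This does not increase $[u+p]$, and it makes all derivatives of $u$ bounded. Finally multiply by $\chi(\rho t)$, where $\chi\in\cal W$ and $0\le\chi\le\chi(0)=1$. By Leibniz's rule, the new value of $[u+p]$ is at most $\max([u+p],[p])+o(1)$ as $\rho\downarrow0$.

Taking convex combinations, we obtain for each $d\in(d_-,d_+)$ a Schwartz function $u$ with $u(0)=d$ and $[u+p]<L$, whose spectrum avoids $(-1-\eps,1+\eps)$ for some $\eps>0$. Apply Theorem \ref{t1} (ii) to $u_n(y)=\Omega^{-\alpha}u(\Omega y)$. Then $nH^2(\nu_n,\mu)\to0$ and $\Omega^\alpha(f_{\nu_n}(0)-f(0))\to d$. Since $u(t)e^{-t^2/(2m)}\to u(t)$ in the Schwartz space, $[f_{\nu_n}]_J\le[f+u_n]_J+o(1)$.

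For two points of $[-\rho,\rho]$, the H\"older quotient of $f+u_n$ is at most $[u+p]+[f-p]_{[-\rho,\rho]}$. By \eqref{flat} this is less than $L$ for small $\rho$. For all other pairs in $J$ it is at most $[f]_J+o(1)$, because the H\"older quotient of a Schwartz function at $(s,t)$ tends to zero as $|s|+|t|\to\infty$. Hence $\nu_n\in{\cal C}_{\alpha,L}$ for large $n$.

The laws of the data under $\nu_n$ and $\mu$ merge in total variation. So $P_\mu(f_{\nu_n}(0)\in I_n')\ge1-\gamma-o(1)$. Using this for $d=d_-+\eps/2$ and for $d=d_+-\eps/2$ completes the proof of (ii).

(iii) By \eqref{flat}, the limits $u$ in the proof of (i) satisfy $[u+p]\le L$, so that $u(0)\in[d_-,d_+]$. This gives one inclusion. The other is (ii) applied to $I_n$ with $\gamma=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3} {\rm(i)} and Theorem \ref{t4} {\rm(i)}]
Take $x=0$ and put $G(y)=ce^{-y^2/(2\tau^2)}$. For Theorem \ref{t4} let $A=\R$. For Theorem \ref{t3} let $A=[-r_0,r_0]$, $c=c_0$ and $\tau=\sigma/\sqrt\ell$, so that $\sigma^2/\tau^2=\tau^2N=\ell\to0$. In both cases $\mu\ge G1_A\,dy$ and $\int_{A^c}G\le1/n$.

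Put $t=\omega(1+\sigma^2/\tau^2)^{1/2}$ and $\nu=\mu+G(y)\sin(ty)1_A\,dy$. This is a probability measure. A Gaussian integral gives $|(Ge^{it\,\cdot})*\varphi|=n^{-1/2}\,G*\varphi$. Hence
\[
|g_\nu-g|\le n^{-1/2}g+2(G1_{A^c})*\varphi .
\]
Lemma \ref{l1} (a) with $\Delta=2$ shows that $nH^2(\nu,\mu)\le8$. On the other hand,
\[
\int\sin(ty)W(y)\,d(\nu-\mu)(y)=\int_AGW\sin^2(ty)\,dy\ge\frac{ct^2}{(t+\Omega)^3}\ge\omega^{-C}.
\]
Theorem \ref{t1} (i) therefore forces $\Omega\le(1+o(1))t$. The lower bound $\Omega\ge(1-o(1))\omega$ is part of Theorem \ref{t1}.
\end{proof}

In the remaining proofs $\ell$ is bounded away from zero, and we take $r$ to be a small constant. Suppose that a continuous function on the closed upper half-disc at $x$ is harmonic inside and zero on the diameter. By reflection, the average in \eqref{Om} applied to this function equals its normal derivative at $x$.

\begin{proof}[Proof of Theorem \ref{t3} {\rm(ii)}]
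Write $V=V_b$ and $Q=Q_b$. We use two facts from Chapter 3 of Ransford (1995). For subharmonic functions that are locally uniformly bounded above, the upper semicontinuous regularisation of their supremum, or of their upper limit, is subharmonic. Also, the value of a subharmonic function at a point equals its upper limit along any segment ending there.

By the harmonic measure estimate used in Lemma \ref{l2}, all subharmonic functions satisfying \eqref{obst} obey a common bound $C|\im z|$ near each point of $(-1,1)$. So their regularised supremum again satisfies \eqref{obst}, and $V$ exists. It is symmetric under conjugation, it satisfies $V\ge|\im z|/b$, and it vanishes on $[-1,1]$. By Poisson modification, $V$ is harmonic near each point outside $[-1,1]$ at which $V<Q$. In particular it is harmonic in a small half-disc at $x$, and continuous up to the diameter.

We show that $N^{-1}\log B\to V$ pointwise and locally boundedly. Since $\omega\sim N/b$, the stated limit then follows from \eqref{Om}.

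Apply Lemma \ref{l1} (b) with $I$ a short interval around the point of $[-1,1]$ nearest to $s$. As $\sigma^{-2}\sim N/b^2$, this gives $N^{-1}\log B\le Q+o(1)$ locally uniformly. Lemma \ref{l2}, applied at any point of $(-1,1)$, gives $N^{-1}\log B\le C|\im z|+o(1)$ near that point. So the regularised upper limit of $N^{-1}\log B$ satisfies \eqref{obst}, and it is at most $V$.

For the converse we approximate $V$ by logarithms of entire functions, in the manner of Demailly (1992). The theorem of Ohsawa and Takegoshi (1987), in dimension one, states the following. If $\phi$ is subharmonic on $\mathbb C$ and finite at $z_0$, there is an entire $q$ with $q(z_0)=e^{\phi(z_0)/2}$ and
\[
\int_{\mathbb C}|q|^2e^{-\phi}(1+|z-z_0|^2)^{-2}\,dA\le C,
\]
where $C$ is absolute. Fix $z_0$ and $\eps\in(0,1)$, and take $\phi=(1-\eps)NV$. The sub-mean inequality gives
\[
|q(z)|^2\le C_\rho(1+|z|)^4n^{(1-\eps)V^\rho(z)},\qquad V^\rho(z)=\sup_{|z'-z|\le\rho}V(z').
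\]
Choose $\rho$ so small that $V^\rho\le\eps/2$ on $[-1,1]$ and $(1-\eps)V^\rho\le(1-\eps/2)Q$ on $\mathbb C$. This is possible because $V$ is upper semicontinuous and $\log Q$ is uniformly continuous.

Write $q=q_1+iq_2$ with $q_1,q_2$ entire and real on $\R$. Both obey the same bound as $q$, and $|q_j(z_0)|\ge|q(z_0)|/2$ for some $j$. Put $\psi(z)=n^{-\eps}e^{-z^2}q_j(z)^2$. Then $\psi\ge0$ on $\R$ and $\psi\le1$ on $[-1,1]$. Moreover Lemma \ref{l1} (c) applies, with $\eps/4$ in place of $\eps$ and
\[
M(s)=Cn^{-\eps}e^{-s^2/2}\min\big\{n,\ \sqrt n\,e^{d(s)^2/(2\sigma^2)}\big\}.
\]
The choice $s=t$ gives $\|a\|_\infty\le Cn^{1-\eps}$. Taking $s$ midway between $t$ and the nearest point of $[-1,1]$ gives
\[
a(t)^2\le Cn^{1-2\eps}e^{-t^2/4}e^{d(t)^2/(2\sigma^2)} .
\]
Since $g(t)\le\sigma^{-1}e^{-d(t)^2/(2\sigma^2)}$, it follows that $\|a\|\to0$. Thus $\psi\in\Psi$ and $B(z_0)\ge cn^{(1-\eps)V(z_0)-\eps}$. Letting $\eps\downarrow0$ proves the convergence.

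It remains to show that the limit of $\Omega/\omega$ exceeds one. Suppose that it equals one. Then the nonnegative harmonic function $V-\im z/b$ has zero normal derivative at $x$, so it vanishes on a half-disc. Let $O$ be the largest open subset of the strip $0<\im z<b$ on which $V=\im z/b$. If $O$ is not the whole strip, some disc in $O$ has a boundary point $z_1$ that lies in the strip but not in $O$. Then $V(z_1)=\im z_1/b<Q(z_1)$. So $V$ is harmonic near $z_1$, and analytic continuation gives $z_1\in O$, which is impossible. Hence $V=|\im z|/b$ for $|\im z|<b$. But then $V(2)<Q(2)$, although $V$ is not harmonic near $2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3} {\rm(iii)}]
Let $G_\rho(z)=\log|z/\rho+\sqrt{z^2/\rho^2-1}|\ge0$ be the Green function of $[-\rho,\rho]$. Its normal derivative at $x$ is $(\rho^2-x^2)^{-1/2}$, and $G_\rho(z)\ge\log|z|$ for $\rho\le1$.

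Fix $\eps\in(0,1)$ and $\rho$ with $|x|+r<\rho<1$. Lemma \ref{l2}, used at finitely many points, gives $B\le\omega^C\le N^C$ on $[-\rho,\rho]$. Lemma \ref{l1} (b) with $I=[-1,1]$ gives $B\le n^{1/2+\eps}$ on $|z|=\eps\ell$. By the maximum principle,
\[
\log B(z)\le C\log N+\frac{(1/2+\eps)N}{\log(\eps\ell)}\,G_\rho(z)\qquad(|z|\le\eps\ell).
\]
Here $\log N=o(N/\log\ell)$. Insert this bound in \eqref{Om}, and let $n\to\infty$, $\eps\downarrow0$ and $\rho\uparrow1$. We obtain $\Omega\le(1+o(1))N/(2\sqrt{1-x^2}\log\ell)$.

For the reverse inequality let $j=\lfloor(1-\eps)N/(4\log\ell)\rfloor$ and $\psi(z)=T_j(\ell\sin(z/\ell))^2$, where $T_j$ is the Chebyshev polynomial. Then $\psi\ge0$ on $\R$ and $\psi\le1$ on $[-1,1]$. It is a trigonometric polynomial of degree $2j$ in $z/\ell$, bounded on $\R$ by $(2\ell)^{2j}=n^{(1-\eps)/2+o(1)}$. The corresponding $a$ is obtained by multiplying each of its $4j+1$ coefficients by a factor of at most $\exp(2j^2/N)=n^{o(1)}$. So $\|a\|\to0$ and $\psi\in\Psi$. For nonreal $z$ we have $(2j)^{-1}\log|\psi(z)|\to G_1(z)$. Since $\log B\ge0$, Fatou's lemma in \eqref{Om} gives $\Omega\ge(1-o(1))\,2j/\sqrt{1-x^2}$. Now let $\eps\downarrow0$.
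\end{proof}

\begin{proof}[Proof of Theorem \ref{t4} {\rm(ii)}]
If $\mu\le C\mu'$, then the function $B$ for $\mu$ is at least $1/C$ times that for $\mu'$. By \eqref{Om}, $\Omega(\mu,x)\ge(1-o(1))\Omega(\mu',x)$. Our $f$ lies between constant multiples of centred normal densities with variances arbitrarily close to $\tau^2$, and $\cal E$ is continuous in $\tau$. After rescaling, it therefore suffices to treat $\sigma=1$ and $\mu={\cal N}(0,1/\theta)$, where $\theta=\cosh\eta-1$.

Put $T=\tanh(\eta/2)$ and $D=T\cosh\eta$. Then ${\cal E}=2D/\eta\ge\eta^{-1}\sinh\eta>1$, and
\[
T^2=\frac\theta{2+\theta},\qquad T\sinh\eta=\theta,\qquad e^{-\eta}=\frac{1-T}{1+T}.
\]
Let $\He_k$ be the monic Hermite polynomials for the standard normal weight, and put ${\cal H}_k(s)=e^{-s^2/4}\He_k(s)/\sqrt{k!}$. Cram\'er's inequality gives $|{\cal H}_k|\le2$. We also use three classical formulas, see Szeg\H{o} (1975). Uniformly on compact sets,
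\begin{equation}\label{osc}
{\cal H}_k(s)=c_k\big(\cos(\sqrt k\,s-k\pi/2)+o(1)\big),\qquad c_k\asymp k^{-1/4}.
\end{equation}
For $0<\rho<1$, the generating function and Mehler's formula give
\begin{align}
\E\He_k(s+\sqrt{1-\rho}\,Z_1)&=\rho^{k/2}\He_k(s/\sqrt\rho),\label{conv}\\
\sum_k\frac{\rho^k}{k!}|\He_k(s+iv)|^2&=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{\rho s^2}{1+\rho}+\frac{\rho v^2}{1-\rho}\Big).\label{mehler}
\end{align}
By part (i), $\Omega\asymp\omega$. So the width $\sqrt m/\Omega$ of $W$ tends to zero and is much larger than $1/\omega$.

We first bound $\Omega$ from above. Let $k=N/\eta+O(1)$ be odd, and let $\nu$ have the probability density $f(y)(1+\frac12{\cal H}_k(\sqrt{2D}\,y))$. Put $A=1+\theta+D=(1+T)\cosh\eta$, so that $1-2D/A=e^{-\eta}$. Completing the square and using \eqref{conv}, we get
\[
(g_\nu-g)(s)=Ce^{-k\eta/2}\,e^{-(1-1/A)s^2/2}\,\frac{\He_k(\xi s)}{\sqrt{k!}},\qquad \xi^2=\frac{2De^\eta}{A^2}.
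\]
Now $g(s)=Ce^{-\theta s^2/(2+2\theta)}$. Also $2(1-1/A)-\theta/(1+\theta)=\xi^2$, since both sides equal $2T/((1-T^2)\cosh\eta)$. Therefore
\[
H^2(\nu,\mu)\le\int\frac{(g_\nu-g)^2}{g}=Ce^{-k\eta}\int\frac{\He_k(\xi s)^2}{k!}e^{-\xi^2s^2/2}ds=O(1/n).
\]
Let $t=\sqrt{2Dk}\sim\sqrt{\cal E}\,\omega$. By \eqref{osc},
\[
\int\cos(ty-k\pi/2)W(y)\,d(\nu-\mu)(y)\sim\tfrac14c_kf(x)\int W\ge\omega^{-C}.
\]
Theorem \ref{t1} (i) gives $\Omega\le(1+o(1))\sqrt{\cal E}\,\omega$.

To bound $\Omega$ from below, put $\psi(z)=e^{\theta z^2/2}{\cal H}_j(\sqrt D\,z)^2$. Then $\psi\ge0$ on $\R$, and $\int\psi\,d\mu$ does not depend on $j$. Formula \eqref{mehler} with $\rho=e^{-\lambda}$ gives, for each $\lambda>0$,
\[
|\psi(s+iv)|\le C_\lambda e^{\lambda j}\exp\Big\{\frac{s^2}2\Big(\theta-D\tanh\frac\lambda2\Big)+\frac{v^2}2\Big(D\coth\frac\lambda2-\theta\Big)\Big\}.
\]
Both brackets decrease strictly in $\lambda$. At $\lambda=\eta$ they equal $T^2$ and $1$, and at $\lambda=2\eta$ the first one vanishes. Fix $\lambda\in(\eta,2\eta)$ and take $j=\lfloor N/(2\lambda)\rfloor$. The bounds at $\lambda$ and at $2\eta$ show that Lemma \ref{l1} (c) applies with
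\[
M(s)=C\min\big\{n,\ \sqrt n\,e^{qs^2/2}\big\}\quad\text{for some }q\in(0,T^2).
\]
Thus $\|a\|_\infty\le Cn$ and $a(t)^2\le Cn\exp\{qt^2/(1+q)\}$. Since $q/(1+q)<T^2/(1+T^2)=\theta/(2+2\theta)$, we have $\|a\|=O(1)$. So a fixed positive multiple of $\psi$ belongs to $\Psi$.

Let $t=2\sqrt{jD}\sim\omega\sqrt{2D/\lambda}$. By \eqref{osc},
\[
\Big|\int_Je^{ity}W(y)\psi(y)\,dy\Big|\sim\tfrac14c_j^2e^{\theta x^2/2}\int W\ge\omega^{-C}.
\]
By \eqref{high}, $\Omega\ge(1-o(1))t$. Letting $\lambda\downarrow\eta$ completes the proof.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Akhiezer, N.I. (1965). {\em The Classical Moment Problem}. Oliver and Boyd.
\item Butucea, C. and Tsybakov, A.B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. {\em Theory Probab. Appl.} 52.
\item Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. {\em Ann. Statist.} 41.
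\item Carroll, R.J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. {\em J. Amer. Statist. Assoc.} 83.
\item Delaigle, A. (2008). An alternative view of the deconvolution problem. {\em Statist. Sinica} 18.
\item Demailly, J.-P. (1992). Regularization of closed positive currents and intersection theory. {\em J. Algebraic Geom.} 1.
\item Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, II. {\em Ann. Statist.} 19.
\item Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.
\item Eichinger, B., Luki\'c, M. and Simanek, B. (2021). An approach to universality using Weyl $m$-functions. arXiv:2108.01629.
\item van Es, B. and Gugushvili, S. (2008). Asymptotic normality of the deconvolution kernel density estimator under the vanishing error variance. arXiv:0807.3540.
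\item van Es, B. and Uh, H.-W. (2005). Asymptotic normality of kernel-type deconvolution estimators. {\em Scand. J. Statist.} 32.
\item Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. {\em Ann. Statist.} 19.
\item Fan, J. (1992). Deconvolution with supersmooth distributions. {\em Canad. J. Statist.} 20.
\item Fan, K. (1953). Minimax theorems. {\em Proc. Nat. Acad. Sci. USA} 39.
\item Ghosal, S. and van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\em Ann. Statist.} 29.
\item H\"ormander, L. (1954). A new proof and a generalization of an inequality of Bohr. {\em Math. Scand.} 2.
\item Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. {\em J. Amer. Statist. Assoc.} 117.
\item Meister, A. (2007). Deconvolving compactly supported densities. {\em Math. Methods Statist.} 16.
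\item Ohsawa, T. and Takegoshi, K. (1987). On the extension of $L^2$ holomorphic functions. {\em Math. Z.} 195.
\item Ransford, T. (1995). {\em Potential Theory in the Complex Plane}. Cambridge University Press.
\item Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. {\em Comm. Statist. Theory Methods} 18.
\item Stefanski, L.A. and Carroll, R.J. (1990). Deconvoluting kernel density estimators. {\em Statistics} 21.
\item Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. {\em Proc. Sixth Berkeley Symp.} 2.
\item Szeg\H{o}, G. (1975). {\em Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Wager, S. (2015). The efficiency of density deconvolution. arXiv:1507.00832.
\item Wand, M.P. (1998). Finite sample performance of deconvolving density estimators. {\em Statist. Probab. Lett.} 37.
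\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\em Ann. Statist.} 48.
\item Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. {\em Statist. Sinica} 19.
\end{list}}

\end{document}
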